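# The Price of Hard Trimming: An Exact Phase Transition for the Trimmed Lasso and Its Separation from the Generalized Soft-Min

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian measurements are needed to recover a $k$-sparse vector in $\mathbb R^d$ by difference-of-convex programming on the trimmed lasso, started from basis pursuit. For $k/d\to0$ and $n\sim 2ck\log(d/k)$, we give an explicit criterion in terms of the distribution of the nonzero magnitudes. Outside its boundary case, it decides whether a bounded number of iterations recovers the signal. The obstruction is a set of false coordinates that the method exempts from the penalty. The generalized soft-min homotopy of Amir, Basri and Nadler avoids this obstruction, and succeeds once $c$ exceeds an explicit constant $c_*$. Direct minimization needs strictly more measurements for every atomless distribution. Its worst-case requirement is $(1+o(1))c_*^{2/3}$ as $c_*\to0$, so the gain from smoothing is unbounded. For Gaussian entries, it fails with $k\log(d/k)$ measurements, while the homotopy succeeds with $0.43\,k\log(d/k)$. We also construct a signal for which additional measurements turn success into failure.

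## 1. Introduction

Suppose that a $k$-sparse vector $x_0\in\mathbb R^d$ is observed through $n\ll d$ measurements $y=Ax_0$, and that we try to recover it by solving
$$\min_x\ \|Ax-y\|_2\quad\text{s.t.}\quad \|x\|_0\le k.\tag{P0}$$
Since (P0) is NP-hard [13], its constraint is usually traded for a penalty. For the $\ell_1$ norm and a Gaussian matrix, the cost is known exactly. When $k/d\to0$, basis pursuit needs $(2+o(1))k\log(d/k)$ measurements, whatever the nonzero entries are [5].

A penalty closer to (P0) is the *trimmed lasso* $\tau_k(x)=\sum_{i>k}|x|_{(i)}$, where $|x|_{(i)}$ is the $i$-th largest magnitude in $x$. It leads to the problem
$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda\tau_k(x).\tag{1.1}$$
Difference-of-convex (DC) programming [2, 10] attacks (1.1) directly. It exempts the $k$ largest entries of the current iterate from the penalty and solves the resulting convex problem. We call this *hard trimming*.

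Amir, Basri and Nadler [1] proved that, under a lower restricted isometry condition, a sufficiently low objective value in (1.1) guarantees recovery. To reach such a value, they introduced the generalized soft-min (GSM) penalty, which deforms the $\ell_1$ norm into $\tau_k$. In their simulations, following this deformation works much better than DC programming. Their convergence theory does not separate the two approaches. We ask how far hard trimming can go, and how much the smoothing gains.

The closest earlier result is due to Khajehnejad, Xu, Avestimehr and Hassibi [12]. They run basis pursuit, lower the weights of its $k$ largest entries, and solve once more. For proportional dimensions, they prove a strict improvement over basis pursuit, and note that they have no tight bound on the new threshold. Related reweighting schemes appear in [3, 16]. For the trimmed lasso itself, [17] studies the statistical properties of local minima, and [6, 11] modify DC programming to reach directionally stationary points. To our knowledge, none of these works locates the recovery threshold of the iteration.

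Our contributions are as follows. First, in Section 2 we find this threshold for any bounded number of iterations. The main difficulty is that hard trimming exempts on the order of $k$ false columns, selected by looking at the data. It is known that lasso shrinkage acts like noise and attracts false columns [14]. We determine the joint geometry of these columns and follow their effect on later iterates.

Second, in Section 3 we compare the threshold with a guarantee for the GSM homotopy. The gap is always strict and can be arbitrarily large. The constant $c_*$ in the GSM guarantee is not claimed as new. It corresponds to the signal-to-interference parameter of Fletcher, Rangan and Goyal [7], and a threshold of this kind governs Bayesian message passing at sublinear sparsity [15].

Finally, Section 4 evaluates the threshold in examples. All proofs are in Appendix A.

**Notations and definitions.** Unmarked norms are Euclidean or spectral. We write $[a]_\pm=\max\{\pm a,0\}$, and $A_J$ for the columns of $A$ indexed by $J$. The support of $x_0$ is $S$. It splits into $S_{\le s}=\{i\in S:|x_{0,i}|\le s\}$ and $S_{>s}=S\setminus S_{\le s}$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

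## 2. Theory for hard trimming

### 2.1. The model and the iteration

Throughout, $A$ has i.i.d. $\mathcal N(0,1)$ entries, and
$$k\to\infty,\qquad L:=\log(d/k)\to\infty,\qquad \frac{n}{2kL}\to c\in(0,1).$$
Thus $n$ is a fraction $c$ of what basis pursuit requires. The vector $x_0$ is deterministic. The empirical distribution of its $k$ nonzero magnitudes converges weakly to that of an atomless random variable $X>0$. Put
$$f(s)=\mathbb P(X\le s),\qquad \mathbb E_s[Y]=\mathbb E[Y\,\mathbf 1\{X\le s\}].$$

Each iterate $x^t$ is any minimizer of a convex problem
$$\min_x\ \tfrac12\|Ax-y\|^2+\lambda P_t(x).\tag{2.1}$$
By $\lambda=0$ we mean the noiseless limit: minimize $P_t(x)$ subject to $Ax=y$. This is also the problem solved by the power-1 method of [1] at small penalty parameters [1, Appendix C].

Hard trimming starts with $P_1(x)=\|x\|_1$. Let $U_t$ index the $k$ largest magnitudes of $x^t$. The next penalty is
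$$P_{t+1}(x)=\sum_{j\notin U_t}|x_j|+\nu\sum_{j\in U_t}\big[\operatorname{sign}(x^t_j)\,x_j\big]_-.\tag{2.2}$$
The choice $\nu=2$ is DC programming. The choice $\nu=0$ is, in the absence of ties, the majorization-minimization scheme of [1] without smoothing. Our results hold for both, with ties and signs of zeros chosen arbitrarily.

### 2.2. The recovery threshold

Let $s_0>0$ be the unique solution of
$$\mathbb E\min\{X/s_0,1\}^2=c.\tag{2.3}$$
For $p\ge0$, put $V_p=\min\{X/p,1\}$, with $V_0=1$. For $0\le s\le s_0$, define
$$G(p,s)=\frac{\mathbb E_s[XV_p]}{c\,s_0},\qquad R(p,s)=\mathbb E_s[V_p^2]+f(s)\,G(p,s)^2.\tag{2.4}$$
Call $(p,s)$ *admissible* if $0<s\le s_0$ and $p\,(1+G(p,s))\ge s$. The criterion is expressed through
$$\Psi(c)=\sup\{R(p,s):(p,s)\text{ admissible}\}.$$

**Theorem 2.1.** *Consider the hard trimming iteration (2.1)–(2.2).*

1. *Suppose that $\Psi(c)<c$ and $\lambda=0$. There is a constant $T$ such that w.h.p. $x^t=x_0$ for all $t\ge T$.*
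2. *Suppose that $\Psi(c)>c$, and let $(\bar p,\bar s)$ be admissible with $R(\bar p,\bar s)>c$. For every fixed $T$ and $\varepsilon\in(0,1)$, w.h.p.*
$$|U_t\cap S_{\le\bar s}|\le\varepsilon k\qquad\text{for all }t\le T\text{ and all }0\le\lambda\le(1-\varepsilon)s_0n.$$
3. *In the setting of part 2, let $\lambda=0$ and fix a tolerance $\varepsilon\in(0,1)$. Then w.h.p. the stopping condition $\tau_k(x^t)\ge(1-\varepsilon)\tau_k(x^{t-1})$ is met within a constant number of iterations.*

We say that hard trimming *succeeds* in case 1 and *fails* in case 2. In case 2 we have $f(\bar s)>0$, so a fixed fraction of the support is missed, even after a least-squares fit on $U_t$. Part 3 shows that this applies to the final output under the relative-decrease stopping rule of [1, Appendix E].

Part 2 is uniform in $\lambda$, so it allows data-driven tuning within the stated range. Some upper limit is necessary when ties are arbitrary: for very large $\lambda$ we have $x^1=0$, and a lucky choice gives $U_1=S$.

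The criterion has the following interpretation. Basis pursuit finds the true entries above $s_0$. The remaining places in $U_1$ go to false coordinates, which we call *decoys*. Their columns correlate with the unexplained part of the signal, and once exempted they absorb some of it.

Suppose that the true entries above $s$ are exempt. Up to a common scale, a penalized true entry then takes the value $[X-p]_+$, while every decoy has magnitude $pG(p,s)$. At $\lambda=0$, the value of $p$ satisfies $R(p,s)=c$. A new true entry is therefore exempted only if $X>p(1+G)$, and progress stops when $(p,s)$ is admissible.

## 3. Comparison with the generalized soft-min

### 3.1. A recovery guarantee for the homotopy

The GSM penalty of [1] is
$$\tau_{k,\gamma}(x)=-\frac1\gamma\log\bigg(\binom dk^{-1}\sum_{|\Lambda|=k}e^{-\gamma\|x_{\Lambda^c}\|_1}\bigg).$$
Its weight $w^i_{k,\gamma}(x)$ is the probability that $i\notin\Lambda$, when $\Lambda$ is drawn with probability proportional to its term in the sum.

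The homotopy starts from basis pursuit ($\gamma_1=0$). It then solves (2.1) with $P_t(x)=\langle w_{k,\gamma_t}(x^{t-1}),|x|\rangle$. Call its schedule *geometric* if, for a fixed integer $Q$,
$$0<\gamma_2\le QL,\qquad \gamma_t\le\gamma_{t+1}\le Q\gamma_t,\qquad \gamma_{t+Q}\ge2\gamma_t\qquad(t\ge2).$$
This allows a fixed growth factor with a bounded number of steps at each value of $\gamma$. Define
$$\psi(s)=\frac{\mathbb E_s[X^2]}{s^2},\qquad c_*=\max_{s>0}\psi(s).$$
The function $\psi$ is continuous, is less than one, and vanishes at $0$ and $\infty$. Hence the maximum is attained, and $0<c_*<1$.

**Theorem 3.1.** *Let $c>c_*$ and $\lambda=0$, and let the schedule be geometric. There is a constant $C$ such that w.h.p. the GSM iterates satisfy $x^t=x_0$ whenever $\gamma_t\ge CL$.*

With $\gamma_2=L$, recovery takes a bounded number of iterations. The comparison with Theorem 2.1 is therefore at equal iteration budgets.

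The homotopy avoids decoys for a simple reason. Both methods remove a total weight of $k$ from the penalty. When fewer than $k$ entries are large, the GSM spreads the unused part over all the small coordinates, so each loses only $o(1)$.

### 3.2. The size of the gap

**Theorem 3.2.**

1. *For every $X$, there is $c'>c_*$ such that hard trimming fails for all $c<c'$.*
2. *For every $X$, hard trimming succeeds if $c_*^{2/3}+3c_*\le c<1$.*
3. *If $\log X$ is uniform on $[-B,0]$, then $c_*=(1-e^{-2B})/(2B)$, and hard trimming fails for all*
$$c\le \frac{c_*^{2/3}}{1+c_*^{2/3}}.$$

Parts 2 and 3 match, including the leading constant, as $c_*\to0$. For the signals in part 3, hard trimming needs at least $(1-o(1))(2B)^{1/3}$ times as many measurements as the homotopy as $B\to\infty$.

## 4. Examples

The first two examples resemble the Gaussian and linear signals simulated in [1]. The third shows why Theorem 2.1 is stated as a criterion: the set of successful $c$ need not be an interval.

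**Corollary 4.1.**

1. *If $X=|\mathcal N(0,1)|$, then $c_*\approx0.214$, and hard trimming fails for all $c\le1/2$.*
2. *If $X$ is uniform on $[0,1]$, then $c_*=1/3$. Hard trimming fails below, and succeeds above, an algebraic number $c_{\rm hard}\approx0.554$.*
3. *Let $X$ be uniform on $[0,1]$ with probability $0.7$, and uniform on $[100,101]$ otherwise. Hard trimming succeeds at $c=0.301$ and fails at $c=8/15$.*

In units of $k\log(d/k)$, the required numbers of measurements are as follows.

| Magnitudes | Basis pursuit | Hard trimming | GSM homotopy |
|---|---|---|---|
| Gaussian | $2$ | more than $1$ | at most $0.43$ |
| Uniform | $2$ | $\approx1.108$ | at most $2/3$ |
| Log-uniform, $B\to\infty$ | $2$ | $\sim 2^{1/3}B^{-2/3}$ | at most $1/B$ |

**Summary.** The advantage of smoothing observed in [1] persists in the leading term of the number of measurements, and no constant bounds it. Our lower bound concerns the lasso initialization, the stated range of $\lambda$ in (2.1), and a fixed iteration count or stopping tolerance. We do not prove that hard trimming remains trapped when the iteration count grows rapidly with the dimension. The boundary case $\Psi(c)=c$ also remains undecided.

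## Appendix A. Proofs

By flipping column signs, we may assume $x_0\ge0$. Set
$$\alpha=\sqrt{2L},\qquad \kappa=n/\alpha^2=(c+o(1))k.$$
Note that $k=o(n)$, $n=o(d)$, and $\binom dm\le e^{mL+k}$ for $m\le k$. For vectors, $a\approx b$ means $\|a-b\|=o(\sqrt k)$. Constants may depend on $c$ and the law of $X$.

### A.1. Properties of the Gaussian matrix

We use two standard facts about an $n\times m$ standard Gaussian matrix $\Gamma$ [8, Theorems 9.26 and 9.21].

- If $m\le n$, its singular values lie in $\sqrt n\pm(\sqrt m+t)$, except with probability $2e^{-t^2/2}$.
- (Gordon's theorem.) For a set $\mathcal T$ of unit vectors, $\inf_{h\in\mathcal T}\|\Gamma h\|\ge\sqrt n-1-w(\mathcal T)-t$, except with probability $e^{-t^2/2}$. Here $w(\mathcal T)=\mathbb E\sup_{h\in\mathcal T}\langle Z,h\rangle$, with $Z$ standard Gaussian.

Define $\xi\in\mathbb R^S$ by $\xi_i=\min\{x_{0,i}/s_0,1\}$, so that $\|\xi\|^2=(1+o(1))\kappa$. Let $q=A_S\xi/\|A_S\xi\|$. For $D\subseteq S^c$ with $|D|\le k$, and $\sigma\in\{\pm1\}^D$, call $(D,\sigma)$ *$\eta$-aligned* if
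$$\|A_D^Tq-\alpha\sigma\|\le\eta\sqrt n.$$
For each pair, put $W=S\cup D$ and define a linear map on $\mathbb R^W$ by
$$M(h_S,h_D)=\big(h_S+\kappa^{-1}\langle\sigma,h_D\rangle\,\xi,\ h_D\big).$$
Both $\|M\|$ and $\|M^{-1}\|$ are $O(1)$.

The next lemma handles the dependence between the decoys and the matrix. Alignment is so unlikely that it uses up almost all the freedom in choosing $D$. Aligned sets are therefore typical in the other respects that we need.

**Lemma A.1.** *For every $\delta\in(0,1)$ there is $\eta>0$ such that the following hold w.h.p.*

1. *$|A^Tz|_{(k+1)}\ge(1-\delta)\alpha\|z\|$ for all $z\in\mathbb R^n$.*
2. *$\max_{|J|\le k}\|A_J\|=O(\sqrt n)$.*
3. *For every $\eta$-aligned pair, the singular values of $A_WM^{-1}/\sqrt n$ lie in $[1-\delta,1+\delta]$, and for all $h\in\mathbb R^d$,*
$$\|Ah\|+\alpha\|h_{W^c}\|_1\ge(1-\delta)\big(\|A_Wh_W\|^2+n\|h_{W^c}\|^2\big)^{1/2}.\tag{A.1}$$

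*Proof.* Part 1 is a version of Gluskin's inradius estimate [9]. It suffices to bound the norms of the vertices of the polytopes $\{z:\|A_{U^c}^Tz\|_\infty\le1\}$ with $|U|=k$. These polytopes are almost surely bounded.

A candidate vertex is determined by $n$ signed columns. Condition on them, and suppose that its norm exceeds $1/((1-\delta)\alpha)$. For large $L$, each remaining constraint is violated independently with probability at least $e^{-(1-\delta)L}$. The total failure probability is at most
$$\binom dk\Big(\frac{2ed}n\Big)^n\exp\big(-(d-k-n)e^{-(1-\delta)L}\big)\le\exp\big(O(kL^2)-ke^{\delta L}/2\big)\to0.$$

Part 2 follows from the singular value bound with $t=2\sqrt{kL}$ and a union bound.

For part 3, fix $(D,\sigma)$ with $|D|=m$. The vector $\beta=A_D^Tq$ is standard Gaussian. Alignment implies $\langle\sigma,\beta\rangle\ge\alpha m-\eta\sqrt{mn}$, which by Chernoff's bound has probability at most $\exp(-mL+\eta\alpha\sqrt{mn})$. Summing over all pairs gives
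$$\sum_{(D,\sigma)}\mathbb P\big((D,\sigma)\text{ is }\eta\text{-aligned}\big)\le e^{O(\eta n)+o(n)}.\tag{A.2}$$
We show that, conditionally on alignment, each assertion fails with probability at most $e^{-a n}$. Here $a>0$ depends on $\delta$ but not on $\eta$, provided $\eta$ is small. Then (A.2) completes the proof for sufficiently small $\eta$.

*Singular values.* Let $\beta'$ be a fresh standard Gaussian vector, and set
$$A'=\big[A_S,\ (I-qq^T)A_D+q\beta'^T\big].$$
The matrix $A'$ is standard Gaussian, and $(A',\beta')$ is independent of $\beta$. Fix $\delta'>0$. Except with probability $3e^{-\delta'^2n/8}$, the singular values of $A'$ lie in $(1\pm\delta')\sqrt n$ and $\|\beta'\|\le\delta'\sqrt n$. On this event $\|A_S\xi\|/\kappa\in(1\pm2\delta')\alpha$. Moreover,
$$(A_W-A'M)h_W=q\,\Big\langle\beta-\beta'-\frac{\|A_S\xi\|}{\kappa}\sigma,\ h_D\Big\rangle.$$
Alignment thus gives $\|A_W-A'M\|=O(\eta+\delta')\sqrt n$. It remains to take $\delta'$ and $\eta$ small in terms of $\delta$.

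*Inequality (A.1).* This event depends only on $A_{W^c}$ and the range of $A_W$. By rotation invariance, its conditional probability is the same for every range of dimension $|W|$. It is therefore independent of $A_W$, and hence of alignment. So we may bound its unconditional probability.

Let $\mathcal T_b=\{h:\|h\|=1,\ \alpha\|h_{W^c}\|_1\le b\sqrt n\}$. Since $\mathbb E[|Z_j|-\alpha]_+^2\le e^{-\alpha^2/2}=k/d$, the usual width calculation (cf. [4]) gives
$$w(\mathcal T_b)\le b\sqrt n+\mathbb E\Big(\|Z_W\|^2+\sum_{j\notin W}[|Z_j|-\alpha]_+^2\Big)^{1/2}\le b\sqrt n+\sqrt{3k}.$$
Take $\delta'=\delta/5$. Apply Gordon's theorem with $t=\delta'\sqrt n$ to $b=\delta',2\delta',\dots,\lceil1/\delta'\rceil\delta'$. Except with exponentially small probability,
$$\|Ah\|+\alpha\|h_{W^c}\|_1\ge(1-3\delta')\sqrt n\,\|h\|\qquad\text{for all }h.$$
Likewise, $\|A_W\|\le(1+2\delta')\sqrt n$ except with exponentially small probability. These two bounds imply (A.1). ∎

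Intersect the events of Lemma A.1 over $\delta=1/2,\dots,1/m_k$, where $m_k\to\infty$ so slowly that the intersection holds w.h.p. From now on we argue deterministically, along an arbitrary sequence of matrices in these events.

Call a sequence of pairs *aligned* if it is $o(1)$-aligned. The lemma then holds with $\delta=o(1)$. The empty pair is aligned, as is every restriction of an aligned pair.

We pass to subsequences freely. This is legitimate because, if a uniform conclusion failed, we could start from a sequence of counterexamples, including their choices of $\lambda$, minimizers and ties.

### A.2. A single convex step

All our penalties have the form $P(x)=\sum_j\max_{v\in I_j}vx_j$. Here $I_j$ is an interval with $0\in I_j\subseteq[-2,2]$, and $I_j\subseteq[-1,1]$ for all but at most $k$ indices.

Let $x$ minimize (2.1), and put $h=x-x_0$. The optimality conditions provide $z\in\mathbb R^n$ with $Ah=-\lambda z$ and $u:=A^Tz\in\partial P(x)$. Thus $u_jx_j=\max_{v\in I_j}vx_j\ge0$, and for every $\theta>0$,
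$$u_j=\operatorname{Proj}_{I_j}(u_j+x_j/\theta).\tag{A.3}$$
Given an aligned pair, define
$$\rho=\alpha\|z\|,\qquad g=\langle\xi,u_S\rangle/\kappa,\qquad \tilde u=M^{-T}u_W=(u_S,\ u_D-g\sigma).$$

**Lemma A.2.** *Suppose that $\lambda=O(n)$, and that $I_j\supseteq(1-o(1))[-1,1]$ for all but $o(k)$ indices $j\notin W$.*

1. *We have $\rho\le1+o(1)$ and $\|\tilde u\|\le(1+o(1))\rho\sqrt\kappa$.*
2. *Suppose that $h\ne0$, and that either $\lambda=0$ or $I_i=[-1,1]$ for $\Omega(k)$ indices in $S$. Then $\rho$ is bounded away from zero, and for some $\theta>0$,*
$$Mh_W/\theta\approx-\tilde u,\qquad h_{W^c}/\theta\approx0,\qquad\|\tilde u\|=(1+o(1))\rho\sqrt\kappa.$$
3. *If, in addition, $\limsup\lambda/(n\theta)<1$, then $\rho\to1$ and $\|h_{W^c}\|_1=(1+o(1))(\theta-\lambda/n)\kappa$.*

*Proof.* Let $H=A_WM^{-1}/\sqrt n$. Then $\tilde u=\sqrt nH^Tz$, and part 1 follows from Lemma A.1.

For part 2, put $N=(\|A_Wh_W\|^2+n\|h_{W^c}\|^2)^{1/2}>0$ and $\ell=\alpha\|h_{W^c}\|_1$. Off $W$ we have $x=h$. Applying Cauchy–Schwarz on the $o(k)$ exceptional indices gives
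$$\alpha\langle u_{W^c},h_{W^c}\rangle\ge(1-o(1))\ell-o(N).$$
Also $\alpha\langle u,h\rangle=-\rho\|Ah\|$. Therefore
$$\rho N\ge\rho\|A_Wh_W\|\ge-\alpha\langle z,A_Wh_W\rangle\ge\rho\|Ah\|+(1-o(1))\ell-o(N).\tag{A.4}$$
In particular, $\ell=O(N)$. By (A.1), the last expression is at least $\rho N+(1-\rho)\ell-o(N)$. Since $\rho\le1+o(1)$, every member of (A.4) equals $\rho N+o(N)$, and
$$(1-\rho)\ell=o(N).\tag{A.5}$$

Suppose that $\rho\to0$ along a subsequence. Then $\ell=o(N)$, so (A.1) gives $\|Ah\|\ge(1-o(1))N$. This is impossible if $\lambda=0$. Otherwise $N=O(\lambda\rho/\alpha)=o(\sqrt{nk})$, and hence $h\approx0$. As $X>0$, all but $o(k)$ entries of $x_S$ are then nonzero. Thus $|u_i|=1$ for $\Omega(k)$ indices in $S$, contradicting part 1.

So $\rho$ is bounded below. Near-equality in (A.4) now gives
$$\sqrt n\|h_{W^c}\|=o(N),\qquad \big\|A_Wh_W+Nz/\|z\|\big\|=o(N).$$
Set $\theta=N/(n\|z\|)$, so that $N=\theta\rho\sqrt{n\kappa}$. Multiplying by $H^T/\sqrt n$ yields $Mh_W/\theta\approx-\tilde u$. Since $\|Mh_W\|=(1+o(1))N/\sqrt n$, the formula for $\|\tilde u\|$ follows.

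For part 3, note that $\|Ah\|=N\lambda/(n\theta)$. Hence (A.1) gives $\ell=\Omega(N)$, and (A.5) gives $\rho\to1$. Finally, (A.4) gives $\ell=N-\|Ah\|+o(N)$, which is the stated formula. ∎

### A.3. Theory for hard trimming

Say that $x^t$ is *at level $s$* if there is an aligned pair $(D,\sigma)$ such that, apart from $o(k)$ indices:

- $U_t=S_{>s}\cup D$;
- the signs of $x^t$ are positive on $S_{>s}$ and equal $\sigma$ on $D$.

In that case $|D|=(f(s)+o(1))k$.

**Lemma A.3.** *If $0\le\lambda\le(1-\varepsilon)s_0n$, then $x^1$ is at level $s_0$. If $\lambda=0$, then also $\tau_k(x^1)\le(s_0+o(1))\kappa$.*

*Proof.* Apply Lemma A.2 with $D=\emptyset$. If $h=0$, then $\|u_S\|^2=k$, which contradicts part 1 because $c<1$. So part 2 applies, and (A.3) gives $u_S\approx\min\{x_{0,S}/\theta,1\}$.

Since $\|u_S\|^2\le(c+o(1))k$, we have $\liminf\theta\ge s_0$. Part 3 then gives $\rho\to1$, and so $\theta\to s_0$. Consequently,
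$$u_S\approx\xi,\qquad x^1\approx[x_0-s_0]_+,\qquad\|x^1_{S^c}\|_1=(s_0-\lambda/n+o(1))\kappa.$$
The last formula bounds $\tau_k(x^1)$. Together with $x^1_{S^c}\approx0$, it also shows that $\|x^1\|_0/k\to\infty$. Hence $u_j=\operatorname{sign}(x^1_j)=\pm1$ on $U_1$.

Because $u_S\approx\xi$ and $X$ has no atom at $s_0$, only $o(k)$ indices of $S_{\le s_0}$ lie in $U_1$. Because $x^1\approx[x_0-s_0]_+$, all but $o(k)$ indices of $S_{>s_0}$ lie in $U_1$ with positive sign.

Now take $D=U_1\setminus S$ and $\sigma=u_D$. We have
$$\langle\alpha z,q\rangle=\alpha\langle u_S,\xi\rangle/\|A_S\xi\|\to1,\qquad\|\alpha z\|\to1.$$
Thus $\|q-\alpha z\|\to0$. By part 2 of Lemma A.1,
$$\|A_D^Tq-\alpha\sigma\|=\|A_D^T(q-\alpha z)\|=o(\sqrt n),$$
so the pair is aligned. ∎

The iteration will preserve the condition
$$0\le s\le s_0,\qquad \mathbb E_s[X^2]\le c\,s_0\,s.\tag{A.6}$$
By (2.3), it holds at $s=s_0$.

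**Lemma A.4.** *Let $x^t$ be at a level $s$ satisfying (A.6). Suppose that $\lambda=O(n)$, and that $\lambda=0$ or $f(s)>0$. Along a subsequence, one of the following holds.*

1. *$x^{t+1}=x_0$ and $R(0,s)\le c$.*
2. *There is $p\ge0$ with $R(p,s)\le c$, with equality if $\lambda=0$, such that $x^{t+1}$ is at level*
$$s'=\min\{s,\ p\,(1+G(p,s))\}.$$
*This level satisfies (A.6).*

*Proof.* Write $x=x^{t+1}$ and $f=f(s)$, and use the aligned pair of $x^t$. Apart from $o(k)$ indices,
$$I_j=[-1,1]\ \text{ on }S_{\le s}\cup W^c,\qquad I_j=[-\nu,0]\ \text{ on }S_{>s},\qquad I_j=\sigma_j[-\nu,0]\ \text{ on }D.$$
Since $|u_j|\le2$, the exceptions do not affect approximations of $u$.

If $h=0$, then $u_S$ is approximately the indicator of $S_{\le s}$, and $g\to G(0,s)\ge0$. Also $\sigma_ju_j\le0$ on all but $o(k)$ indices of $D$. Therefore $\|\tilde u\|^2\ge(R(0,s)-o(1))k$, and Lemma A.2 gives case 1.

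Suppose now that $h\neq0$.

*The dual vector.* Let $\mu=\langle\sigma,h_D\rangle/(\theta\kappa)$. By Lemma A.2, $\mu$ is bounded, and
$$u_S+x_S/\theta\approx x_{0,S}/\theta-\mu\xi,\qquad u_D+x_D/\theta\approx g\sigma.\tag{A.7}$$
Pass to a subsequence on which $g,\mu,\rho$ converge and $\theta$ converges in $[0,\infty]$. In scalar identities we use the same letters for the limits. By (A.3) and the second relation in (A.7),
$$\mu=(f/c)\big(g-\operatorname{Proj}_{[-\nu,0]}g\big).$$

Put $b=1/\theta-\mu/s_0$. The right side of the first relation in (A.7) equals $b\,x_{0,i}$ when $x_{0,i}\le s_0$, and is at least $bs_0$ otherwise.

If $b<0$, then (A.3) makes $u_S$ approximately nonpositive. This gives $g\le0$, hence $\mu\le0$ and $b\ge0$, a contradiction. So $b\ge0$. It follows that $u\approx0$ on $S_{>s}$, that $g\ge0$, and that $u_D\approx0$. If $b=0$, then $\tilde u\approx0$, contrary to Lemma A.2.

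We may thus set $p=1/b\in[0,\infty)$. On $S_{\le s}$ we have $u\approx\min\{x_0/p,1\}$. Hence $g=G:=G(p,s)$, and
$$R(p,s)=\rho^2c\in(0,c],\qquad\frac1\theta=\frac1p+\frac{fG}{cs_0}.\tag{A.8}$$
In particular, $f>0$ and $G>0$. If $\lambda=0$, then $\rho=1$. Cauchy–Schwarz and (2.3) give $cG\le\sqrt{c\,R(p,s)}\le c$, so $G\le1$.

*The largest entries.* If $p=0$, then $\theta\to0$ and $x\approx x_0$. So $x$ is at level $0$, as claimed.

Let $p>0$. By (A.7) and (A.8), the vector $(p/\theta)x$ is within $o(\sqrt k)$ of a vector whose entries are
$$[x_{0,i}-p]_+\ \text{ on }S_{\le s},\qquad\text{at least }x_{0,i}\ \text{ on }S_{>s},\qquad pG\,\sigma_j\ \text{ on }D,\qquad0\ \text{ on }W^c.$$
By (A.6), $0<pG\le\mathbb E_s[X^2]/(cs_0)\le s$. Since $X$ is atomless, after discarding $o(k)$ indices the magnitudes of $x$ are ordered in three groups: first $S_{>s'}$, then $D$, and then all other indices.

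Now $|S_{>s'}|\le k\le|S_{>s'}|+|D|+o(k)$. So, apart from $o(k)$ indices, $U_{t+1}$ consists of $S_{>s'}$ and a subset of $D$, with the required signs. Thus $x$ is at level $s'$.

Finally, if $s'<s$, then $p\le s'$, and
$$\mathbb E_{s'}[X^2]\le s'\,\mathbb E_s[XV_p]=cs_0s'G\le cs_0s'.$$
This proves (A.6) for $s'$. ∎

**Proof of Theorem 2.1.** The functions $G$ and $R$ are continuous, nonincreasing in $p$, and nondecreasing in $s$. The function $pG(p,s)=\mathbb E_s[X\min\{X,p\}]/(cs_0)$ is nondecreasing in both variables.

*Part 1.* The set $\mathcal K=\{(p,s)\in[0,\infty)\times[0,s_0]:R(p,s)=c\}$ is compact, because $R\to0$ uniformly as $p\to\infty$. Its points have $s>0$, and none is admissible. So there is $\delta>0$ such that $p(1+G(p,s))\le s-\delta$ on $\mathcal K$.

By Lemmas A.3 and A.4, the level starts at $s_0$ and drops by at least $\delta$ at every step that does not return $x_0$. Hence $x_0$ is reached within $\lceil s_0/\delta\rceil+2$ iterations. From then on, the penalty vanishes at $x_0$, and vanishes only on vectors supported in $S$. Since $A_S$ is injective, the iterates remain at $x_0$.

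*Part 2.* The initial level is $s_0\ge\bar s$. Suppose that the current level is $s\ge\bar s$, so that $f(s)>0$. For $p\le\bar p$ we have $R(p,s)\ge R(\bar p,\bar s)>c$. Therefore case 2 of Lemma A.4 holds, with $p>\bar p$, and
$$p\,(1+G(p,s))\ge\bar p\,(1+G(\bar p,\bar s))\ge\bar s.$$
By induction, the first $T$ levels are at least $\bar s$. Hence $|U_t\cap S_{\le\bar s}|=o(k)$ for $t\le T$.

*Part 3.* Put $\bar\theta=(1/\bar p+1/(cs_0))^{-1}$. By (A.8), $\theta\ge\bar\theta$ at each of these steps. For every fixed $t\ge2$, Lemma A.2 gives
$$\tau_k(x^t)\ge\|h_{W^c}\|_1-\sqrt k\|h_{W^c}\|\ge(\bar\theta-o(1))\kappa.$$
On the other hand, $\tau_k(x^1)\le(s_0+o(1))\kappa$. The stopping condition is therefore met by any time $T$ with $(1-\varepsilon)^{T-1}s_0<\bar\theta$. ∎

### A.4. The GSM homotopy

**Lemma A.5.** *Let $\gamma>0$, $w=w_{k,\gamma}(x)$ and $r=L/\gamma$, where $L\ge1$. Then*
$$1-w_j\le\frac{k}{d-k}e^{\gamma|x_j|},\qquad\sum_{i\in S}w_i|x_i|\le2kr+\sqrt k\,\|x_{S^c}\|.$$

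*Proof.* In a set $\Lambda\ni j$, replace $j$ by one of the $d-k$ outside indices. This multiplies the probability of the set by at least $e^{-\gamma|x_j|}$, and each resulting set arises in $k$ ways. The first bound follows.

For the second, we use three facts from [1, Lemmas 3.1, 3.3 and 3.4]:

- $\tau_{k,\gamma}(x)\le\tau_k(x)+\gamma^{-1}\log\binom dk$;
- $w\in[0,1]^d$ and $\sum_j(1-w_j)=k$;
- $\tau_{k,\gamma}(x')\le\tau_{k,\gamma}(x)+\langle w,|x'|-|x|\rangle$ for all $x'$.

Taking $x'=0$ gives $\langle w,|x|\rangle\le\|x_{S^c}\|_1+2kr$. Subtract $\sum_{j\notin S}w_j|x_j|$, and apply Cauchy–Schwarz with $\sum_j(1-w_j)^2\le k$. ∎

**Proof of Theorem 3.1.** Take $D=\emptyset$ throughout. Let $r_t=L/\gamma_t$ and $\Delta_t=\|x^t_{S^c}\|$. The proof of Lemma A.3 gives $\Delta_1=o(\sqrt k)$.

*False entries stay small.* By Lemma A.5, the weights at step $t$ are $1-o(1)$ wherever $|x_j^{t-1}|\le r_t/2$. This excludes at most $4\Delta_{t-1}^2/r_t^2$ indices of $S^c$. Put $\omega=2\Delta_{t-1}/(r_t\sqrt\kappa)$. From $\langle u,h\rangle=0$ and (A.1),
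$$(1-o(1))\|h\|\le-\langle u_S,h_S\rangle/\sqrt\kappa+\omega\Delta_t,\tag{A.9}$$
uniformly in $t$.

Choose a constant $K$ such that at most $\kappa/4$ entries of $x_0$ exceed $K$. Since $-u_ih_i\le\min\{x_{0,i},|h_i|\}$, we have $-\langle u_S,h_S\rangle\le Kk+\frac12\sqrt\kappa\|h\|$. So if $\omega\le1/4$, then $\|h\|\le C_1\sqrt\kappa$, where $C_1=5K/c$.

Next, insert $\|u_S\|\le(1+o(1))\sqrt\kappa$ and $\|h\|-\|h_S\|\ge\Delta_t^2/(2\|h\|)$ into (A.9). This gives $\Delta_t\le(2\omega+o(1))\|h\|$. Thus, whenever $\omega\le1/4$,
$$\Delta_t\le(4C_1/r_t)\,\Delta_{t-1}+o(\sqrt k),$$
again uniformly in $t$.

Let $t_0$ be the first time at which $r_t<8C_1$. Before $t_0$ the recursion is a contraction. For any bounded number of steps from $t_0$ on, the schedule keeps $r_t$ bounded below. By induction, $\Delta_t=o(\sqrt k)$ and $\omega=o(1)$ for all $t\le t_0+O(1)$.

*The error decreases.* In this range Lemma A.2 applies. Either $x^t=x_0$, in which case we put $\theta_t=0$, or there is $0<\theta_t\le2C_1$ with
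$$x_S^t\approx x_{0,S}-\theta_tu_S,\qquad\sum_{i\in S}\min\{x_{0,i}/\theta_t,\ w_i\}^2=(c+o(1))k.\tag{A.10}$$
Choose $\varepsilon>0$ and $b_{\min}>0$ such that
$$(1+\varepsilon)^4c_*+\varepsilon<c,\qquad f((1+\varepsilon)b_{\min})+\varepsilon<c.$$
A bounded number of steps after $t_0$, we have $r_t\le\varepsilon^2b_{\min}/2$.

Suppose then that $\theta_{t-1}\le b$, for a constant $b\ge b_{\min}$. Lemma A.5 and (A.10) give $\sum_{i\in S}w_i[x_{0,i}-b]_+\le2kr_t+o(k)$. So the total weight on $S_{>(1+\varepsilon)b}$ is at most $(\varepsilon+o(1))k$. If $\theta_t>b/(1+\varepsilon)$, then (A.10) implies
$$c\le\frac{(1+\varepsilon)^2}{b^2}\,\mathbb E_{(1+\varepsilon)b}[X^2]+\varepsilon\le(1+\varepsilon)^4c_*+\varepsilon,$$
a contradiction. Hence $\theta_t\le b/(1+\varepsilon)$.

After boundedly many steps we may take $b=b_{\min}$. If the next iterate differed from $x_0$, then (A.10) would give $c\le f((1+\varepsilon)b_{\min})+\varepsilon$, which is false. So $x^t=x_0$ at a time with $\gamma_t=O(L)$.

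*The iterates remain at $x_0$.* If $x^{t-1}=x_0$, then all weights off $S$ are at least $1-k/(d-k)$, and $\sum_{i\in S}w_ix_{0,i}\le2kr_t$. The argument with $b=b_{\min}$ therefore applies uniformly to all larger $\gamma_t$, and gives $x^t=x_0$. ∎

### A.5. The gap and the examples

**Proof of Theorem 3.2.** For $0<s\le s_0$, the pair $(s,s)$ is admissible, and
$$R(s,s)=\psi(s)+f(s)\Big(\frac{s\,\psi(s)}{c\,s_0}\Big)^2.\tag{A.11}$$

*Part 1.* Let $s_*$ maximize $\psi$. If $c\le c_*$, then $\mathbb E\min\{X/s_*,1\}^2\ge c$, so $s_*\le s_0$. Evaluate (A.11) at $s=\min\{s_*,s_0\}$. The result is continuous in $c$, and strictly exceeds $c$ on $(0,c_*]$. It therefore exceeds $c$ on a larger interval.

*Part 2.* Let $a=c_*/c<1/3$. We have $pG(p,s)\le\mathbb E_s[X^2]/(cs_0)\le as$, so every admissible pair satisfies $p\ge(1-a)s$. It follows that $G\le a/(1-a)$ and $\mathbb E_s[V_p^2]\le c_*/(1-a)^2$. The hypothesis gives $a^2\le c_*^{2/3}\le c(1-3a)$. Therefore
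$$\Psi(c)\le\frac{ca+a^2}{(1-a)^2}\le c\,\frac{1-2a}{(1-a)^2}<c.$$

*Part 3.* For $e^{-B}\le s\le1$, integration gives $\psi(s)=(1-e^{-2Bf(s)})/(2B)$. This yields the formula for $c_*$ and, by concavity, $\psi(s)\ge f(s)c_*$.

By part 1 we may assume $c>c_*$, so that $e^{-B}<s_0<1$. Equation (2.3) gives $f(s_0)\ge1-c$. By (A.11),
$$R(s_0,s_0)>(1-c)^3c_*^2/c^2.$$
The right side is at least $c$ when $c\le(1-c)c_*^{2/3}$. ∎

**Proof of Corollary 4.1.**

*Part 1.* Let $\varphi$ be the standard normal density. The function $s^3\psi'(s)/2=s^3\varphi(s)-\mathbb E_s[X^2]$ vanishes at zero and has derivative $s^2(1-s^2)\varphi(s)$. So $\psi$ has a single maximum. It lies near $s=1.37$, where $\psi\approx0.2140$.

Take $(p,s)=(2s_0/3,s_0)$, and put $Y=X/s_0$ and $V=\min\{3Y/2,1\}$. Consider the inequalities
$$\mathbb E_{s_0}[2YV-Y^2]>\mathbb P(Y>1),\qquad\mathbb E_{s_0}\big[V^2+\tfrac14-Y^2\big]>\mathbb P(Y>1).$$
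By (2.3), the first gives $G>1/2$, so the pair is admissible. The second then gives $R>c$.

At $s_0=1.02$, where $c\approx0.508$, the left sides are approximately $0.321$ and $0.319$, and the right side is approximately $0.308$. Both integrands are nonnegative. The density of $Y$ is proportional to $\exp(-s_0^2(y^2-1)/2)$, which increases with $s_0$ for $y<1$ and decreases for $y>1$. So both inequalities persist for all larger $s_0$, that is, for all smaller $c$.

*Part 2.* Here $c_*=1/3$, and Theorem 3.2 covers $c\le1/3$. For $c>1/3$ we have $c=1-2s_0/3$.

For fixed $s$, the largest admissible value of $R$ occurs at $p(1+G)=s$. Writing $v=p/s$ and integrating, we get
$$\frac{s^2}{cs_0}=\frac{6(1-v)}{v(3-v^2)},\qquad R=s\Big(1-\frac{2v}3+\frac{(1-v)^2}{v^2}\Big).$$
Thus $v$ decreases and $R$ increases with $s$, and the supremum is attained at $s=s_0$. The same formulas show that $\Psi(c)/c$ increases strictly with $s_0/c$, and hence decreases strictly with $c$. It equals one when
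$$v^5+4v^4-19v^3+24v^2-18v+6=0.$$
The root in $(0,1)$ is $v\approx0.6593$. It gives $s_0/c\approx1.209$ and $c\approx0.554$.

*Part 3.* For $1\le s_0\le100$, we have $c=0.3+7/(30s_0^2)$, and $\psi\le7/30$ on $(0,s_0]$.

At $c=0.301$ we have $s_0>15$, so $G\le0.35/(cs_0)<0.08$. Every admissible pair then has $p\ge s/1.08$, and
$$R\le1.08^2\cdot\tfrac7{30}+0.08^2<0.28<c.$$

At $c=8/15$ we have $s_0=1$. The pair $(2/3,1)$ has $G=0.7\cdot\frac{23}{54}\cdot\frac{15}8>\frac12$, so it is admissible. Moreover,
$$R>0.7\big(\tfrac59+\tfrac14\big)>\tfrac8{15}.$$
Both claims now follow from Theorem 2.1. ∎
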